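# Dependence on the control bound in the quadratic growth property for bounded strong solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order sufficient conditions in Pontryagin form give, for every bound $R$ on the control, quadratic growth with a constant $\alpha_R$ in a tube of radius $\varepsilon_R$ around the reference state. We study how fast these numbers can decay. We assume polynomial data, a piecewise analytic reference control, regular mixed constraints, reducible touch points, normality and the Legendre–Clebsch condition. If the running constraints also satisfy linear independence and strict complementarity, one can take $\alpha_R=\varepsilon_R=R^{-N}$. If either of these two conditions is dropped, both numbers may decay faster than any prescribed function. Without strict complementarity, this happens for autonomous problems with linear running constraints, and with rational coefficients when the prescribed function is computable.

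**Keywords** Optimal control; bounded strong solutions; quadratic growth; Pontryagin multipliers; state constraints; strict complementarity; Łojasiewicz inequality.

## 1 Introduction

Let $(\bar u,\bar y)$ be a feasible trajectory of an optimal control problem with end-point, pure state and mixed constraints. Bonnans, Dupuis and Pfeiffer [1] proved that second-order conditions in Pontryagin form yield, for each $R$, positive numbers $\alpha_R,\varepsilon_R$ such that the cost satisfies

$$\phi(y_0,y_1)-\phi(\bar y_0,\bar y_1)\ge\alpha_R\big(\|u-\bar u\|_2^2+|y_0-\bar y_0|^2\big)\tag{1.1}$$

for all feasible $(u,y)$ with $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon_R$. Their conditions allow the multipliers to change with $R$. Their proof uses weak compactness and gives no estimate of $\alpha_R$ or $\varepsilon_R$. Such an estimate would strengthen the conclusion, since it would give optimality against controls that blow up, at a known rate, as the state approaches $\bar y$.

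For smooth data there is no estimate, because the running cost can decay arbitrarily fast in $u$. For polynomial data one expects a power law, as in the Łojasiewicz inequality. We show that this depends on two conditions that play no role in the sufficiency theorem of [1]. Under the standing Assumptions 1–4 below and the sufficient conditions, we prove the following.

- With linear independence and strict complementarity, (1.1) holds with $\alpha_R=\varepsilon_R=R^{-N}$ for all $R\ge2$ (Theorem 3.4). The exponent depends on the problem and is not explicit.
- With linear independence alone, $\alpha_R$ and $\varepsilon_R$ can decay faster than any given function (Theorem 5.4). For example, some autonomous problem with rational coefficients has $1/\varepsilon_R$ growing faster than the Ackermann function.
- With strict complementarity alone, the same arbitrary decay occurs, even if linear independence fails at a single instant (Theorem 6.1). These examples use time-dependent data and irrational coefficients.

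Bounded strong minima were studied earlier by Milyutin and Osmolovskii [9], Bonnans and Osmolovskii [3], and Osmolovskii and Maurer [11]. Zheng and Mei [17] recently gave computable neighbourhoods of quadratic growth for Bolza problems under a coercivity condition. We know of no earlier lower bound or counterexample concerning the dependence on $R$ in the setting of [1].

Our positive result combines the decomposition principle of [1, 3] with the alternative multipliers used in [2], an error bound for the critical cone, and subanalytic geometry.

The main counterexample rests on a strictly convex linear-quadratic problem whose solution performs infinitely many steps of a piecewise linear recurrence in finite time. Geometrically accumulating touch points go back to Robbins [12], for a constraint of order three. The recurrences follow Siegelmann and Sontag [13, 14]. In discrete time, piecewise affine maps were realized by convex quadratic programs in [5, 8]. The difficulty here is to do so in continuous time, with constant coefficients and independent constraints. The second counterexample uses small divisors, as did Vijayaraghavan [16] for algebraic differential equations, and an interlacing argument in the manner of Khintchine [7].

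Section 2 describes the setting and Section 3 proves the power law. Section 4 reduces the counterexamples to problems with a very flat value function. These are built in Sections 5 and 6.

*Notations.* Time is usually written as a subscript. The symbol $D$ denotes differentiation in all variables except time. Data written without arguments are evaluated along $(\bar u,\bar y)$. Vector inequalities and the parts $x_\pm=\max(\pm x,0)$ are taken coordinate-wise. The constant $C$ may change from line to line.

## 2 Setting

### 2.1 The optimal control problem

We minimize $\phi(y_0,y_1)$ over $(u,y)\in L^\infty(0,1;\mathbb R^m)\times W^{1,\infty}(0,1;\mathbb R^n)$ subject to

$$\dot y_t=f(t,u_t,y_t),\quad c(t,u_t,y_t)\le0,\quad g(t,y_t)\le0,\quad \Phi^E(y_0,y_1)=0,\quad\Phi^I(y_0,y_1)\le0.$$

An integral in the cost or in a constraint stands for the final value of an extra state starting from $0$. We fix a feasible trajectory $(\bar u,\bar y)$.

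**Assumption 1.** The maps $f,c,g,\Phi=(\Phi^E,\Phi^I)$ and $\phi$ are polynomial. There is a finite subdivision $(t_l)$ of $[0,1]$ such that, on each *piece* $(t_{l-1},t_l)$, the control $\bar u$ agrees with a function analytic near $[t_{l-1},t_l]$.

We call such functions piecewise analytic; $\bar y$ is one of them. After refining the subdivision, each $c_i$ and $g_i$ is, on each piece, either negative or identically zero. In the second case it is *active on the piece*. Let $U(t)$ be the closure of $\{u:c(t,u,\bar y_t)<0\}$.

**Assumption 2.** Some $\bar v\in L^\infty$ satisfies $\operatorname{ess\,sup}(c_i+D_uc_i\bar v)<0$ for all $i$. There is $C>0$ such that, for a.a. $t$,

$$c(t,u,y)\le0,\quad|y-\bar y_t|\le1/C\quad\Longrightarrow\quad\operatorname{dist}(u,U(t))\le C|y-\bar y_t|.$$

Set $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=D_tg_i^{(j)}+D_yg_i^{(j)}f$. The *order* $q_i$ is the least $j$ for which $g_i^{(j)}$ depends on $u$. Let $\mathcal T_i$ be empty if $q_i=1$, and the set of isolated zeros of $t\mapsto g_i(t,\bar y_t)$ otherwise.

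**Assumption 3.** The orders are finite. Each $\tau\in\mathcal T_i$ lies in $(0,1)$, and the second derivative of $t\mapsto g_i(t,\bar y_t)$ is continuous at $\tau$, with value $g_i^{(2)}(\tau)<0$.

### 2.2 Multipliers

For $e=(v,z_0)$ in the Hilbert space $E=L^2(0,1;\mathbb R^m)\times\mathbb R^n$, let $z$ solve $\dot z=Df(v,z)$ with initial value $z_0$.

Consider $\lambda=(\beta,\Psi,\nu,\mu)\ne0$, where $\beta\ge0$, $\Psi$ is a vector, $\nu\in L^\infty$ and $\mu$ is a measure. The components attached to inequalities are nonnegative and vanish where these are inactive. Set $\Phi[\lambda]=\beta\phi+\Psi\Phi$. We call $\lambda$ a *Lagrange multiplier*, and write $\lambda\in\Lambda_L$, if

$$D\Phi[\lambda](z_0,z_1)+\int_0^1\nu\,Dc(v,z)\,dt+\int_{[0,1]}d\mu\,Dg\,z=0\quad\text{for all }e\in E.\tag{2.1}$$

With $H=pf$ and $H^a=pf+\nu c$, this amounts to the existence of a costate $p$ of bounded variation such that

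$$-dp=D_yH^a\,dt+d\mu\,Dg,\qquad(-p_{0-},p_{1+})=D\Phi[\lambda],\qquad D_uH^a=0.\tag{2.2}$$

We say that $\lambda$ has *growth $a$ at level $R$* if, for a.a. $t$,

$$H(t,u,\bar y_t)-H(t,\bar u_t,\bar y_t)\ge a|u-\bar u_t|^2\quad\text{for all }u\in U(t)\text{ with }|u|\le R.$$

Let $\Lambda_P^R$ be the set of $\lambda\in\Lambda_L$ for which this holds with $a=0$. The *Pontryagin multipliers* form the set $\Lambda_P=\bigcap_R\Lambda_P^R$.

**Assumption 4.** For every $\lambda\in\Lambda_P$, we have $\beta>0$ and $D^2_{uu}H^a$ is positive definite, uniformly in $t$.

### 2.3 Second-order conditions

For $\delta\ge0$, call $e$ *$\delta$-critical* if the following quantities are at most $\delta$:

- $D\phi(z_0,z_1)$, $|D\Phi^E(z_0,z_1)|$, and $D\Phi_i^I(z_0,z_1)$ for active $\Phi^I_i$;
- $Dg_iz_t$, whenever $g_i(t,\bar y_t)=0$;
- the integral of $(Dc_i(v,z))_+$ over $\{t:c_i(t,\bar u_t,\bar y_t)=0\}$.

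The critical cone $C_2$ consists of the $0$-critical directions. The Hessian of the Lagrangian is

$$\Omega[\lambda](e)=\int_0^1D^2H^a(v,z)^2dt+D^2\Phi[\lambda](z_0,z_1)^2+\int_{[0,1]}d\mu\,D^2g(z)^2-\sum_{i,\ \tau\in\mathcal T_i}\mu_i(\{\tau\})\frac{(Dg_i^{(1)}z_\tau)^2}{g_i^{(2)}(\tau)}.$$

The sufficient conditions are the following.

**(SOSC)** For every $R>\|\bar u\|_\infty$, some $\lambda\in\Lambda_P^R$ has positive growth at level $R$, and for every $e\in C_2\setminus\{0\}$ some $\lambda\in\Lambda_P^R$ satisfies $\Omega[\lambda](e)>0$.

**Theorem 2.1** ([1, Theorem 5.3 and Remark 5.2]). *Under Assumptions 1–4 and (SOSC), for every $R>\|\bar u\|_\infty$ property (1.1) holds with some $\alpha_R,\varepsilon_R>0$.*

The next two conditions correspond to Assumptions 8 and 9 of [1], which serve there only for the converse of Theorem 2.1.

**(LI)** At every point of the closure of each piece, the vectors $D_uc_i$ and $D_ug_i^{(q_i)}$ of the constraints active on that piece are linearly independent.

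**(SC)** There is $\bar\lambda\in\Lambda_L$ such that $\bar\nu_i>0$ a.e. on each piece where $c_i$ is active, and $\operatorname{supp}\bar\mu_i$ contains each piece where $g_i$ is active.

## 3 A power law

In this section Assumptions 1–4, (SOSC), (LI) and (SC) hold. Set $G_i^j=D_yg_i^{(j)}$. For $j<q_i$ we have

$$\dot G_i^j+G_i^jD_yf=G_i^{j+1},\qquad G_i^jD_uf=D_ug_i^{(j+1)},\tag{3.1}$$

and the last vector vanishes unless $j=q_i-1$.

### 3.1 Structure of the multipliers

**Lemma 3.1.** *The set $\Lambda_L$ spans a finite-dimensional space $V$. For $\lambda\in V$, the functions $p,\nu$ are piecewise analytic, and $\mu$ consists of a piecewise analytic density and atoms at the $t_l$.*

*There are $R_0>\max(2,\|\bar u\|_\infty)$ and $\gamma>0$ with the following properties. For $R\ge R_0$, the set $\Sigma_R=\{\lambda\in\Lambda_P^R:\beta=1\}$ is compact and convex, its positive multiples fill $\Lambda_P^R$, and $D^2_{uu}H^a\ge\gamma I$ on it.*

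*Proof.* Fix a piece and keep only the constraints active on it. Put $\partial=-d/dt$. Choose distributions $m_i$ with $\partial^{q_i}m_i=\mu_i$ and set

$$\tilde p=p-\sum_i\sum_{j<q_i}(\partial^{q_i-1-j}m_i)G_i^j.$$

By (2.2) and (3.1),

$$\partial\tilde p=\tilde pD_yf+\nu D_yc+\sum_im_iG_i^{q_i},\qquad 0=\tilde pD_uf+\nu D_uc+\sum_im_iD_ug_i^{(q_i)}.$$

By (LI), the second equation expresses $(\nu,m)$ linearly in $\tilde p$, with coefficients analytic near the closed piece. The first becomes a linear analytic differential equation for $\tilde p$. This proves the first part.

The sets $\Lambda_P^R\cup\{0\}$ are decreasing closed convex cones in $V$. Their traces on a unit sphere are compact and decrease to the trace of $\Lambda_P$. The two conditions of Assumption 4 are open in $V$. They therefore hold uniformly on these traces for large $R$. $\square$

### 3.2 An error bound for the critical cone

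On each piece, collect the functions $Dc_i(v,z)$ and $Dg_i^{(q_i)}(v,z)$ of the active constraints. This defines a bounded operator $L$ from $E$ to a product of $L^2$ spaces. It is onto, since (LI) allows one to solve for $v$ in feedback form.

By (2.1) and (SC), a critical direction has $Dc_i(v,z)=0$ and $Dg_iz=0$ on the active pieces. By (3.1), $C_2$ is therefore the subset of $\ker L$ defined by finitely many linear equalities and inequalities on the $z_{t_l}$. These are the end-point conditions, the inequalities at the contact points $t_l$, and the equalities $G_i^jz=0$, $j<q_i$, at the left end of each active piece.

Divide each piece into $1/h$ equal cells. Let $v_h$ be the cell-wise average of $v$, and let $e_h=(v_h,z_0)$. For $\|e\|\le1$ and $\lambda\in\Sigma_{R_0}$, we claim that

$$\Omega[\lambda](e)\ge\Omega[\lambda](e_h)+\gamma\|v-v_h\|_2^2-Ch^{1/2}.\tag{3.2}$$

Indeed, all coefficients are Lipschitz on the pieces, and $v-v_h$ has zero mean on each cell. Hence the states of $e$ and $e_h$ differ uniformly by $O(h^{1/2})$. These states are $\frac12$-Hölder continuous, so the cross terms of $v-v_h$ with $z$ and with $v_h$ are also $O(h^{1/2})$.

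**Lemma 3.2.** *There are $C,\kappa>0$ such that, if $\|e\|\le1$ and $e$ is $\delta$-critical with $0<\delta\le1$, some $e'\in C_2$ satisfies $\|e'\|\le\|e\|$ and*

$$\Omega[\lambda](e)\ge\Omega[\lambda](e')+\gamma(\|e\|^2-\|e'\|^2)-C\delta^\kappa\quad\text{for all }\lambda\in\Sigma_{R_0}.$$

*Proof.* On an active piece, let $r$ be $Dc_i(v,z)$ or $Dg_iz$, and let $\varrho$ be $\bar\nu_i$ or the density of $\bar\mu_i$, respectively. Equation (2.1) for $\bar\lambda$ gives $\int\varrho|r|\le C\delta$.

The function $\varrho$ is analytic and not identically zero. So the measure of $\{\varrho<\delta^{1/2}\}$ is at most a constant times a positive power of $\delta$. Since $\|r\|_2\le C$, the same is true of $\|r\|_1$.

For a state constraint, $r$ is bounded in $W^{q_i,2}$ on the piece. By interpolation, its derivatives $G_i^jz$, $j<q_i$, are uniformly $O(\delta^{\kappa'})$ for some $\kappa'>0$. Reducing $\kappa'$ if necessary, the integral of $Le$ over each cell is $O(\delta^{\kappa'})$. Consequently

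$$\|Le_h\|_2\le C(\delta^{\kappa'}/h+h^{1/2}).$$

The same bound holds for the violation by $e_h$ of the finitely many other conditions defining $C_2$. Surjectivity of $L$, followed by Hoffman's lemma [6] in $\ker L$, gives this bound for $\operatorname{dist}(e_h,C_2)$.

Take $1/h=\lceil\delta^{-\kappa'/2}\rceil$ and let $e'$ be the projection of $e_h$ on $C_2$. The result follows from (3.2) and $\|v-v_h\|_2^2=\|e\|^2-\|e_h\|^2$. $\square$

### 3.3 The margin in the sufficient conditions

We use the following facts on globally subanalytic sets [4]. They include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are stable under Boolean operations, products and projections. On the line they are finite unions of points and intervals. A function with a globally subanalytic graph is bounded by a power of its argument near $+\infty$.

**Lemma 3.3.** *There is $N_0$ such that, for all $R\ge R_0$:*

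1. *some $\lambda^*\in\Sigma_R$ has growth $R^{-N_0}$ at level $R$;*
2. *for each $e\in C_2$, some $\lambda\in\Sigma_R$ satisfies $\Omega[\lambda](e)\ge R^{-N_0}\|e\|^2$.*

*Proof.* For a subanalytic condition, "for a.a. $t$" means that the exceptional set contains no interval. By Lemma 3.1, the family $(\Sigma_R)$ is thus globally subanalytic. So is the supremum $a(R)$ of the growths $a\le1$ attained at level $R$ in $\Sigma_R$. This function is positive and nonincreasing. Applying the growth bound to $1/a$ proves the first claim.

By (3.2), for a fixed small $h$, the forms $\Omega[\lambda]$, $\lambda\in\Sigma_{R_0}$, are uniformly coercive on

$$E_1=\{e\in\ker L:\ v_h=0,\ z_{t_l}=0\text{ for all }l\}.$$

This space has finite codimension in $\ker L$. We have $C_2=\mathcal P+E_1$, where $\mathcal P$ is a polyhedral cone in the orthogonal complement of $E_1$ in $\ker L$. For $x$ in this complement, set

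$$S(\lambda,x)=\min_{e_1\in E_1}\Omega[\lambda](x+e_1).$$

The minimizer $T_\lambda x$ is linear in $x$ and analytic in $\lambda$ near $\Sigma_{R_0}$. Hence $S$ is analytic. For $x\in\mathcal P\setminus\{0\}$, the minimax theorem [15] gives

$$\max_{\lambda\in\Sigma_R}S(\lambda,x)=\min_{e_1\in E_1}\max_{\lambda\in\Sigma_R}\Omega[\lambda](x+e_1)>0.$$

The minimum is attained by convexity and coercivity, and it is positive by (SOSC).

Let $b(R)$ be the minimum of the left-hand side over the unit vectors of $\mathcal P$, with $b=1$ if $\mathcal P=\{0\}$. This function is positive, nonincreasing and globally subanalytic, so it is bounded below by a power of $R$. The second claim follows from

$$\Omega[\lambda](x+e_1)=S(\lambda,x)+\Omega[\lambda](e_1-T_\lambda x)$$

and the uniform bound on $T_\lambda$. $\square$

### 3.4 Result

**Theorem 3.4.** *Under Assumptions 1–4, (SOSC), (LI) and (SC), there is $N$ such that (1.1) holds with $\alpha_R=\varepsilon_R=R^{-N}$ for all $R\ge2$.*

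*Proof.* Write $\delta u=u-\bar u$, $\delta y=y-\bar y$ and $\rho^2=\|\delta u\|_2^2+|\delta y_0|^2$. Let $\Delta$ be the left-hand side of (1.1). If the claim is false, then for each $k$ there are $R=R_k\ge2$ and a feasible trajectory with

$$\|u\|_\infty\le R,\qquad\|\delta y\|_\infty\le R^{-k},\qquad\Delta<R^{-k}\rho^2.\tag{3.3}$$

In particular $\rho>0$. We omit the index $k$ and take $k$ large.

The letter $M$ denotes any sequence bounded by a fixed power of $R_k$; constants are of this kind. The letter $\eta$ denotes any nonnegative sequence that is eventually below each negative power of $R_k$. Products $M\eta$ and positive powers of $\eta$ are again of the second kind.

Put $R'=R+R_0$. Call a sequence $\lambda\in\Sigma_{R'}$ *admissible* if it has growth $a_\lambda\in(0,1]$ at level $R'$, with $1/a_\lambda\le M$. The multiplier $\lambda^*$ of Lemma 3.3 at level $R'$ is admissible.

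▷ *First step: $\rho\le\eta$.* Let $\lambda$ be admissible and set

$$I_t=H(t,u_t,y_t)-H(t,\bar u_t,\bar y_t)-D_yH^a\,\delta y_t.$$

Integration by parts in (2.2) gives $D\Phi[\lambda](\delta y_0,\delta y_1)+\int d\mu\,Dg\,\delta y=\int I_t\,dt$. By the sign conditions on $\Psi$ and Taylor's formula,

$$\Delta\ge\int I_t\,dt-\int d\mu\,g(t,y_t)+\tfrac12D^2\Phi[\lambda](\delta y_0,\delta y_1)^2+\tfrac12\int d\mu\,D^2g(\delta y)^2-C\|\delta y\|_\infty^3.\tag{3.4}$$

Assumption 2 provides a point of $U(t)$ within $C|\delta y_t|$ of $u_t$, and its norm is at most $R'$. Since $f$ is polynomial,

$$I_t\ge a_\lambda|\delta u_t|^2-M|\delta y_t|.\tag{3.5}$$

Take $\lambda=\lambda^*$. As $\Delta\le C\|\delta y\|_\infty$, we obtain $\|\delta u\|_2^2\le M\|\delta y\|_\infty$, whence $\rho\le\eta$. Moreover $|\delta\dot y|\le C|\delta y|+M|\delta u|$ with $C$ independent of $R$. Gronwall's lemma gives $\|\delta y\|_\infty\le M\rho$.

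▷ *Second step: decomposition.* Following [1], set

$$B=\{t:|\delta u_t|>\rho^{1/4}\},\qquad v=\delta u\,\mathbf 1_{[0,1]\setminus B},\qquad e=(v,\delta y_0).$$

Then $|B|\le\rho^{3/2}$ and $\int_B|\delta u|\le\rho^{7/4}$. By Gronwall's lemma,

$$\|\delta y-z\|_\infty\le M\rho^{7/4}\le\eta\rho.\tag{3.6}$$

On $B$, (3.5) gives $I_t\ge\frac12a_\lambda|\delta u_t|^2$. Outside $B$, adding the nonpositive term $\nu_tc(t,u_t,y_t)$ gives

$$I_t\ge\tfrac12D^2H^a(v_t,\delta y_t)^2-\eta(|v_t|^2+|\delta y_t|^2).$$

For $\tau\in\mathcal T_i$, put $\ell=Dg_i^{(1)}z_\tau=O(\rho)$ and $\tau'=\tau-\ell/g_i^{(2)}(\tau)$. Between $\tau$ and $\tau'$,

$$\tfrac d{dt}g_i(t,y_t)=g_i^{(2)}(\tau)(t-\tau)+\ell+O(\eta\rho).$$

Integrating and using $g_i(\tau',y_{\tau'})\le0$, we get $-g_i(\tau,y_\tau)\ge-\ell^2/(2g_i^{(2)}(\tau))-\eta\rho^2$. Inserting these estimates in (3.4), we find for every admissible $\lambda$

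$$\Delta\ge\tfrac12\Omega[\lambda](e)+\tfrac12a_\lambda\int_B|\delta u|^2dt-\eta\rho^2.\tag{3.7}$$

▷ *Third step: choice of the multiplier.* By feasibility, (3.3) and (3.6), the direction $e/\rho$ is $\eta$-critical. For an active mixed constraint, this uses $Dc_i(v,z)\le C|v|^2+\eta\rho$ outside $B$ and $Dc_i(v,z)\le C\rho$ on $B$. Lemma 3.2, rescaled by $\rho$, provides $e'\in C_2$.

Let $a=(R')^{-N_0}$. Choose $\lambda'\in\Sigma_{R'}$ with $\Omega[\lambda'](e')\ge a\|e'\|^2$. Let $C_0$ bound the norms of the forms $\Omega[\lambda]$ on $\Sigma_{R_0}$, and set

$$\theta=\frac a{2(1+C_0)},\qquad\lambda=(1-\theta)\lambda'+\theta\lambda^*.$$

This multiplier has growth $\theta a$, so it is admissible. It also satisfies $\Omega[\lambda](e')\ge\frac a2\|e'\|^2$. By Lemma 3.2,

$$\Omega[\lambda](e)\ge\min(a/2,\gamma)\|e\|^2-\eta\rho^2.$$

Since $\|e\|^2+\int_B|\delta u|^2=\rho^2$, (3.7) gives $\Delta\ge(1/M-\eta)\rho^2$. This contradicts (3.3). $\square$

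## 4 Reduction to flat problems

From now on the reference trajectory is $0$ and has cost $0$. A *rate* is a nonincreasing function $\omega:[1,\infty)\to(0,1]$.

**Definition 4.1.** A problem is *$\omega$-degenerate* if it satisfies Assumptions 1–4 and (SOSC), and, for all large $R$:

- property (1.1) forces $\alpha_R\le\omega(R)$, however small $\varepsilon_R>0$ is;
- some feasible trajectory with $\|u\|_\infty\le R$ and $\|y\|_\infty\le\omega(R)$ has negative cost, so that (1.1) also forces $\varepsilon_R<\omega(R)$.

**Definition 4.2.** A *core* is a problem satisfying Assumptions 1–3, with two constant states subject to the end-point constraints $0\le s\le w$, such that:

(a) $\Lambda_L$ is nonempty, every $\lambda\in\Lambda_L$ has $\beta>0$, and $H^a(t,\cdot,0)$ has a constant positive definite Hessian;

(b) every $e\in C_2\setminus\{0\}$ has a multiplier $\lambda\in\Lambda_L$ with $\Omega[\lambda](e)\ge0$, and with $\Omega[\lambda](e)>0$ unless the components of $e$ satisfy $s=0<w$.

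Put $r_k=\omega(k+2)/3$. The core is *$\omega$-flat* if, for all large integers $k$, there is $w_k>0$ with the following property. For each $w\in(0,w_k]$, some feasible trajectory with this $w$ and with $s=w/k$ satisfies

$$\|u\|_\infty\le1,\qquad\|y\|_\infty\le r_kw/w_k,\qquad\text{cost}<w_kw^2.\tag{4.1}$$

Since $w$ is a state, (4.1) implies $w_k\le r_k$.

**Lemma 4.3.** *An $\omega$-flat core yields an $\omega$-degenerate problem with the same running constraints. The construction preserves (LI), (SC), autonomy and rationality of the coefficients.*

*Proof.* Add two unconstrained scalar controls $a,b$ and a constant state $\sigma$. Add to the cost

$$\int_0^1(a^2+b^2)(1-a)^2dt+\sigma-w^3,$$

and impose

$$\sigma\ge0,\qquad\sigma\ge\int_0^1a^2dt-sw,\qquad\sigma\ge w^2-\int_0^1a^2b\,dt.\tag{4.2}$$

By (2.1), a Lagrange multiplier consists of a multiplier of the core and weights $\Psi_1,\Psi_2\ge0$ for the last two constraints, with $\Psi_1+\Psi_2\le\beta$. Thus $\beta>0$, and we normalize $\beta=1$. The Hamiltonian acquires the term

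$$(a^2+b^2)(1-a)^2+a^2(\Psi_1-\Psi_2b).\tag{4.3}$$

Assumptions 1–4 follow.

By (a), the Hamiltonian of the core grows quadratically on $U(t)$, since $H\ge H^a$ there. For $(\Psi_1,\Psi_2)=0$, the term (4.3) is nonnegative. For $R\ge1$ and $(\Psi_1,\Psi_2)=(\frac12,\frac1{4R})$, it is at least $(a^2+b^2)/(8R^2)$ on the ball of radius $R$. Both choices thus give elements of $\Lambda_P^R$, and the second has positive growth.

A critical direction consists of a critical direction $e$ of the core, arbitrary $a,b$, and $\sigma=0$. The Hessian is

$$\Omega_{\rm core}(e)+2\int(a^2+b^2)+2\Psi_1\Big(\int a^2-sw\Big)+2\Psi_2w^2.$$

By (b), the second choice of weights makes it positive when $s=0<w$. The first choice does so for every other nonzero direction. Hence (SOSC) holds.

Now let $k+1\le R\le k+2$. Complete the trajectory (4.1) by $\sigma=0$, by $(a,b)=(1,k)$ on an interval of length $w^2/k$, and by $(a,b)=0$ elsewhere. Then (4.2) holds, and

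$$\|u\|_\infty\le R,\qquad\|u\|_2^2\ge w^2,\qquad\|y\|_\infty\le3r_kw/w_k,\qquad\text{cost}<(w_k-w)w^2.$$

Letting $w\to0$ gives $\alpha_R\le w_k\le\omega(R)$. Taking $w=w_k$ gives the second requirement of Definition 4.1. $\square$

*Remark 4.4.* The exponent in Theorem 3.4 can be arbitrarily large. Take the core with cost $\int u^2+s^2$ and no running constraint, and replace $a^2b$ by $a^2b^j$ in (4.2). The same argument, with $\Psi_2=1/(4R^j)$ and $s=w/k^j$, gives (SOSC) and forces $\alpha_R,\varepsilon_R=O(R^{-2j})$.

In this example every element of $\Lambda_P$ has $\Psi_2=0$, so its Hessian vanishes in the direction $w$. Thus $\Lambda_P^R$ cannot be replaced by $\Lambda_P$ in the characterization of quadratic growth [1, Theorem 6.3].

## 5 Arbitrary decay without strict complementarity

We build a linear-quadratic core from three ingredients. A recurrence detects whether $s>0$, but only after a very long time. A self-similar function provides a clock with infinitely many ticks. A family of splines passes the state of the recurrence from one tick to the next.

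### 5.1 A slow recurrence

**Lemma 5.1.** *Let $(N_k)_{k\ge2}$ be positive integers. There are $W\in\mathbb Q^{d\times d}$, an index $o$ and a linear map $(w,s)\mapsto\zeta^0\in\mathbb R^d$ such that, on the cone $0\le s\le w$, the sequence $\zeta^{n+1}=(W\zeta^n)_+$ has these properties:*

1. *$2W^\top\zeta^{n+1}=W^\top W\zeta^n$ for all $n$;*
2. *$\zeta^0,\dots,\zeta^{35}$ are linear in $(w,s)$;*
3. *if $s>0$, then $\zeta_o^n>0$ for some $n\ge36$;*
4. *if $s=w/k$, then $\zeta_o^n=0$ for $n\le N_k$.*

*If $(N_k)$ is computable, the linear maps can be chosen rational.*

*Proof.* Call a map $x\mapsto(Vx)_+$, with $V$ rational, a *layer*. We first find a composition $F$ of layers and a nonnegative orbit of $F$ having a coordinate $a_n$ with

$$a_n>0,\qquad\inf_na_n=0,\qquad a_n\ge1/k\ \text{ for }n<N_k.\tag{5.1}$$

Layers can copy nonnegative coordinates, and we keep one coordinate equal to $1$.

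In general, use the map $a\mapsto3a-2(3a-1)_++2(3a-2)_+$. It shifts ternary expansions whose digits are $0$ and $2$. Let all digits of $a_0$ be $2$, except for separated runs of zeros of lengths $1,2,3,\dots$ Before the $j$-th run is reached, $a_n\ge2\cdot3^{-j}$. Placing the runs late enough gives (5.1).

If $(N_k)$ is computable, use instead a counter machine; such machines compute all recursive functions [10]. For $j=1,2,\dots$, the machine computes $\max_{k<2^{j+1}}N_k$, counts down from this number, and then increments a distinguished counter that starts at $0$.

Encode the current instruction by indicator coordinates, and a counter of value $i$ by $a=2^{-i}$. The zero test is $(2a-1)_+$. The product of an indicator $\iota$ with any $a\in[0,1]$ is $(a+\iota-1)_+$. These operations select the branch taken and multiply each encoded counter by $\frac12$, $1$ or $2$. One step is therefore a composition of layers. The orbit is rational, and the distinguished counter satisfies (5.1).

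Next write $F=F_l\circ\dots\circ F_1$. Arrange the layers in a block-cyclic matrix, and initialize the blocks by $x,F_1(x),F_2F_1(x),\dots$ At time $n$ the first block equals $F^{\lceil n/l\rceil}(x)$. Thus (5.1) holds for an orbit $x^n$ of a single layer.

Choose a rational $\delta\in(0,1]$ with $\delta\le a_0,\dots,a_{35}$. Put $o_0=0$ and $o_{n+1}=(\delta s-wa_n)_+$. Then $(wx^n,\delta s,o_n)$ is an orbit of a layer with some matrix $V$, and it satisfies properties 2–4. Finally set

$$W=\begin{pmatrix}V&0\\-V&0\end{pmatrix},$$

with the new coordinates initially zero. The identity $(Vx)_+-(-Vx)_+=Vx$ gives property 1 and preserves property 2. $\square$

The four properties persist when $W$ and $\zeta^0$ are multiplied by positive rationals.

### 5.2 The clock

Put $b=64$ and $Q=b^2=2^{12}$. For $\theta>0$, define the measure

$$\mathfrak m_\theta=\sum_{\tau\in\theta Q^{\mathbb Z}}\tau\,\delta_\tau.$$

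**Lemma 5.2.** *There is a $C^2$ piecewise polynomial function $\chi\ge0$ on $(0,\infty)$, with rational knots and coefficients, such that $\chi(Qt)=Q^4\chi(t)$. Its zero set is $Q^{\mathbb Z}$, and $\ddot\chi>0$ there. Moreover, there are rationals $\gamma_0\in(0,1)$ and $f_0,m_0>0$ such that the functions $\chi_\theta(t)=\theta^4\chi(t/\theta)$ satisfy*

$$(\chi_\theta+\gamma_0\chi_{b\theta})^{(4)}=f_0+m_0\mathfrak m_\theta.\tag{5.2}$$

*Proof.* Let $\vartheta=(b^5-b)/(b^5-1)$. For $t\in[1,Q]$, put $x=(t-1)/(Q-1)$ and

$$\chi(t)=\begin{cases}x^2\Big[x^2+\big(\tfrac{\vartheta(b+3)}3-2\big)x+1-\vartheta\Big],&t\le b,\\[1ex](1-x)^2\Big[x^2+\tfrac\vartheta{3b^2}\big(1-(3b+1)x\big)\Big],&t\ge b.\end{cases}$$

The first bracket has positive coefficients. The second has negative discriminant, since $(3b+1)^2<12b^2$.

The second expression minus the first equals $\frac\vartheta{3b^2}(1-(b+1)x)^3$, so $\chi$ is $C^2$ at $b$. The second derivatives in $x$ at $0$ and $1$ are $2(1-\vartheta)$ and $2(1-\vartheta/b)=2Q^2(1-\vartheta)$. The self-similar extension is therefore $C^2$.

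Write $A_0$ and $-bB_0$ for the jumps of $\chi^{(3)}$ at $1$ and at $b$. Differentiation gives

$$(Q-1)^3A_0=2\vartheta(b+3)-12-\frac{12-2\vartheta(3b+1)/b^2}{Q}>100,\qquad(Q-1)^3B_0=2\vartheta\Big(1+\frac1b\Big)^3<3.$$

By self-similarity,

$$\chi_\theta^{(4)}=24(Q-1)^{-4}+A_0\mathfrak m_\theta-B_0\mathfrak m_{b\theta}.$$

Since $\mathfrak m_{b^2\theta}=\mathfrak m_\theta$, (5.2) holds with $\gamma_0=B_0/A_0$ and $m_0=A_0-\gamma_0B_0$. $\square$

### 5.3 The splines

Consider the hat function

$$h_\theta(t)=Q(t-\theta)_+-(Q+1)(t-Q\theta)_++(t-Q^2\theta)_+.$$

It is positive on $(\theta,Q^2\theta)$ and zero elsewhere.

**Lemma 5.3.** *There are a symmetric rational matrix $(K_{jl})_{0\le j,l\le11}$ with $K_{00}=1$, and $C^2$ functions $Y_j$ supported in $[1,2^{35}]$, such that*

$$\ddot Y_j=\sum_lK_{jl}h_{2^l},\qquad Y_j=\dot Y_j=0\ \text{ on }2^jQ^{\mathbb Z}.$$

*Proof.* Let $\kappa_0,\dots,\kappa_7$ be the divided-difference weights at $2^0,\dots,2^7$, scaled so that $\kappa_0=1$. They annihilate polynomials of degree at most $6$. Let $L_8,\dots,L_{11}$ be the cubic Lagrange basis at $2^8,\dots,2^{11}$. For $i\le7<l$, set

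$$K_{ii}=\kappa_i,\qquad K_{il}=K_{li}=-\kappa_iL_l(2^i),$$

and let all other entries vanish.

Every cubic $P$ satisfies $\sum_lK_{jl}P(2^l)=0$. For $j\le7$ this is Lagrange interpolation. For $j\ge8$ it holds because $L_jP$ has degree at most $6$. Hence the $C^2$ function

$$s_j(t)=\tfrac16\sum_lK_{jl}(t-2^l)_+^3$$

is supported in $[2^j,2^{11}]$ if $j\le7$, and in $[1,2^7]$ if $j\ge8$. In both cases the interior of the interval misses $2^jQ^{\mathbb Z}$. It remains to take

$$Y_j(t)=Qs_j(t)-(Q+1)Q^3s_j(t/Q)+Q^6s_j(t/Q^2).\qquad\square$$

### 5.4 Result

**Theorem 5.4.** *For every rate $\omega$, there is an autonomous $\omega$-degenerate problem satisfying (LI). Its running constraints are sign constraints on controls and linear state constraints of order two. If $(\omega(k))_{k\ge1}$ is a computable sequence of rationals, all coefficients can be chosen rational.*

*Proof.* By Lemma 4.3, it suffices to build an $\omega$-flat core with these properties. Let $N_k$ be the least positive integer with $16^{-N_k}\le r_k/k$, and apply Lemma 5.1.

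▷ *First step: the variables.* The unknown is $X=(x,\xi,v)$. The functions $x,\xi\in W^{2,2}$ have blocks in $\mathbb R^d$ indexed by $(i,j)\in(\mathbb Z/24\mathbb Z)\times\{0,\dots,11\}$. The function $v\in L^2$ has such blocks for $j\ge1$ only. The controls are $(\ddot x,\ddot\xi,v)$, and the running constraints are

$$-x\le\xi\le x,\qquad v\ge0.\tag{5.3}$$

They satisfy (LI) and Assumptions 2 and 3. Define constant matrices $\Gamma,A,G$ by

$$\begin{aligned}(\Gamma x)_{i,j}&=x_{i,j}+\tfrac{\gamma_0}2(x_{i+6,j}+x_{i-6,j}),\\(AP)_{i,j}&=2WP_{i-1,j-1}-P_{i,j}\qquad(j\ge1),\\(GP)_{i,j}&=\epsilon\sum_lK_{jl}P_{i,l}+\mathbf 1_{j\ge1}P_{i,j}-\mathbf 1_{j\le10}W^\top WP_{i,j}.\end{aligned}$$

The matrix $\Gamma$ is symmetric positive definite. Since $K_{00}=1$, so is $\epsilon K+\operatorname{diag}(0,1,\dots,1)$ for a small rational $\epsilon>0$, which we fix. We then scale $W$ so that $G$ is positive definite and $\|W\|\le1/4$. The quadratic form

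$$\mathfrak a(X,X)=\int_0^1\Big(\ddot x\cdot\Gamma\ddot x+(\ddot\xi-A^\top v)\cdot G^{-1}(\ddot\xi-A^\top v)+|v|^2\Big)dt$$

has an integrand that is positive definite in the controls.

▷ *Second step: a trajectory that runs the recurrence.* For $0\le s\le w$, define $X^*=(x^*,\xi^*,v^*)$ on $[0,1]$ by

$$x^*_{i,j}=w\chi_{2^{j-i}}\mathbf 1,\qquad\xi^*_{i,j}(t)=\epsilon\sum_{n\equiv i}2^{-3n}Y_j(2^nt)\,\zeta^n,\qquad v^*=(AP)_+,$$

where

$$P_{i,j}=\sum_{n\equiv i}h_{2^{j-n}}\,\zeta^n.$$

Here $\mathbf 1$ is the vector of ones, and the sums run over the integers $n\ge0$ in the class $i$ modulo $24$. The terms with $n=0$ vanish on $[0,1]$. Those with $n\ge36$ vanish near $t=1$. The hats within one sum are positive on disjoint intervals.

For $j\ge1$, we have on $[0,1]$

$$(AP)_{i,j}=\sum_{n\equiv i,\ n\ge1}h_{2^{j-n}}(2W\zeta^{n-1}-\zeta^n).$$

Since $(2a-a_+)_+=a_+$ for real $a$, it follows that $v^*_{i,j}=P_{i,j}$. By Lemma 5.1(1),

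$$(A^\top v^*)_{i,j}=\mathbf 1_{j\le10}W^\top WP_{i,j}-\mathbf 1_{j\ge1}P_{i,j}.$$

Lemma 5.3 gives $\ddot\xi^*_{i,j}=\epsilon\sum_lK_{jl}P_{i,l}$. Therefore

$$\ddot\xi^*-A^\top v^*=GP.\tag{5.4}$$

By (5.2),

$$(\Gamma x^*)^{(4)}=wf_0\mathbf 1+\mu^*,\qquad\mu^*_{i,j}=wm_0\mathfrak m_{2^{j-i}}\mathbf 1.\tag{5.5}$$

The function $Y_j$ has compact support and vanishes to second order at the zeros of $\chi_{2^j}$, which are nondegenerate. So $|Y_j|\le C\chi_{2^j}$. By scaling,

$$2^{-3n}|Y_j(2^nt)|\le C2^n\chi_{2^{j-n}}(t),\qquad|\ddot h_{2^{j-n}}|\le C2^n\mathfrak m_{2^{j-n}}.$$

Since $|\zeta^n|\le4^{-n}|\zeta^0|$, we can scale $\zeta^0$ so that

$$-x^*\le\xi^*\le x^*,\qquad-\mu^*\le\ddot P\le\mu^*.\tag{5.6}$$

Thus $X^*$ satisfies (5.3), and its states and controls are bounded by $Cw$. Each coordinate of $x^*$ and $\xi^*$ vanishes on the support of the same coordinate of $\mu^*$.

▷ *Third step: the cost.* Let $\partial X=(x_1,\dot x_1,\xi_1,\dot\xi_1)$ be the vector of values at time $1$. By (5.4),

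$$\mathfrak a(X^*,X)=\int_0^1\big(\Gamma\ddot x^*\cdot\ddot x+P\cdot\ddot\xi+(AP)_-\cdot v\big)dt.$$

The functions $\Gamma\ddot x^*$ and $P$ tend to zero at $0$, together with their first derivatives. Their second derivatives are finite measures. Integrating by parts twice and using (5.5), we get

$$\mathfrak a(X^*,X)=wf_0\int_0^1\mathbf 1\cdot x\,dt+\pi\cdot\partial X+\mathcal L(X),\tag{5.7}$$

where

$$\mathcal L(X)=\int_{(0,1)}\big(x\cdot d\mu^*+\xi\cdot d\dot P\big)+\int_0^1(AP)_-\cdot v\,dt.$$

Up to signs, the vector $\pi$ consists of the values and left derivatives of $\Gamma\ddot x^*$ and $P$ at $1$. By (5.6), $\mathcal L\ge0$ on the cone (5.3). Also $\mathcal L(X^*)=0$. By Lemma 5.1(2), both $\pi$ and $\partial X^*$ are linear in $(w,s)$.

Let $v^o$ collect the coordinates of index $o$ in all blocks of $v$. Define

$$J=\mathfrak a(X-X^*,X-X^*)+|\partial X-\partial X^*|^2+2\mathcal L(X)+\|v^o\|_2^2.\tag{5.8}$$

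Although $X^*$ and $\mathcal L$ depend nonlinearly on $(w,s)$, the function $J$ is a quadratic form in $(X,w,s)$. Indeed, (5.7) applied to $X$ and to $X^*$ gives

$$J=\mathfrak a(X,X)+\|v^o\|_2^2-2wf_0\int_0^1\mathbf 1\cdot x\,dt+q(\partial X,w,s),$$

with the quadratic form

$$q=|\partial X-\partial X^*|^2-2\pi\cdot\partial X+\pi\cdot\partial X^*+wf_0\int_0^1\mathbf 1\cdot x^*dt.$$

We take $J$ as the cost. All data are autonomous. In the computable case they are rational, because $\int_0^1\chi_\theta=(1-Q^{-5})^{-1}\int_{1/Q}^1\chi_\theta$.

▷ *Fourth step: this problem is a flat core.* The direction $x=\mathbf 1$, $\xi=0$, $v=\mathbf 1$, $(w,s)=(2,1)$ satisfies all inequalities strictly. So (2.1) excludes $\beta=0$. Since the cost is quadratic, $\beta=1$ with zero inequality multipliers defines a Lagrange multiplier. This proves (a).

For this multiplier $\Omega=2J$. The critical cone is defined by (5.3) and $0\le s\le w$, and $J\ge0$ on it by (5.8). If $J=0$, then $X=X^*$ and $v^{*o}=0$, so $s=0$ by Lemma 5.1(3). If also $w=0$, then $X=0$. This proves (b).

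Finally, take $X=X^*$ with $s=w/k$ and $w\le1$. By Lemma 5.1(4), for some $C\ge1$ independent of $k$,

$$\|u\|_\infty+\|y\|_\infty\le Cw,\qquad J=\|v^{*o}\|_2^2\le C16^{-N_k}w^2\le Cr_kw^2/k.$$

Hence (4.1) holds with $w_k=r_k/C$ whenever $k>C^2$. $\square$

## 6 Arbitrary decay without linear independence

**Theorem 6.1.** *For every rate $\omega$, there is an $\omega$-degenerate problem satisfying (SC), with real coefficients and time-dependent data. It has no pure state constraint. Its mixed constraints are linear in $(u,y)$, and their gradients in $u$ are linearly independent at every $t\in(0,1]$.*

*Proof.* Again we build an $\omega$-flat core. Let $\theta_1,\theta_2\in(0,1)$ be irrational numbers, to be chosen last. The function

$$d(t)=\sin^2\frac\pi t+\sin^2\frac{\pi\theta_1}t\,\sin^2\frac{\pi\theta_2}t=\sum_{l=1}^6d_l\cos\frac{\vartheta_l}t$$

is positive on $(0,1]$. In its expansion, $|d_l|\le3/4$ and $|\vartheta_l|\le4\pi$.

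▷ *First step: the core.* Take complex states $\psi_1,\dots,\psi_6$ and constant states $w,s,\sigma'$. The control is $u=(\dot\psi,m,\kappa)\in\mathbb C^6\times\mathbb R\times\mathbb R^{12}$. Let $r\in\mathbb R^{12}$ collect the real and imaginary parts of

$$t^2\dot\psi_l+(2t-\mathrm i\vartheta_l)\psi_l-m.$$

The running constraints are $m\ge0$ and $-\kappa\le r\le\kappa$. Their gradients in $u$ are independent for $t>0$. Assumption 2 holds, since taking $m>0$ and increasing $\kappa$ makes the inequalities strict, and an increase of $\kappa$ by $C|y|$ compensates for a change of state. The other constraints are

$$0\le s\le w,\qquad\sigma'\ge0,\qquad\sigma'\ge\int_0^1m\,dt-w^2,\qquad\sigma'\ge sw-\int_0^12tm\,dt.$$

The cost is

$$J=\sum_ld_l\operatorname{Re}\big(e^{\mathrm i\vartheta_l}\psi_l(1)\big)+\int_0^1(\mathbf 1\cdot\kappa+|u|^2)dt+\sigma'.$$

Integrating the derivative of $t^2e^{\mathrm i\vartheta_l/t}\psi_l$ over $(0,1)$, we obtain

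$$J=\int_0^1\big(d(t)m+\varphi(t)\cdot r+\mathbf 1\cdot\kappa+|u|^2\big)dt+\sigma',\tag{6.1}$$

where the coordinates of $\varphi$ are bounded by $3/4$ in absolute value.

Let $\Psi_1,\Psi_2\ge0$ be weights for the last two constraints, with $\Psi_1+\Psi_2\le1$. By (2.1) and (6.1), they define a Lagrange multiplier with $\beta=1$ as soon as

$$\nu_0(t):=d(t)+\Psi_1-2t\Psi_2\ge0.$$

Here $\nu_0$ is attached to $m\ge0$, and $\frac12(\mathbf 1\mp\varphi)$ to $\pm r\le\kappa$. The choice $\Psi_1=\Psi_2=0$ proves (SC). All linearized inequalities can be satisfied strictly at once, so no multiplier has $\beta=0$. This proves (a).

By (6.1), a critical direction has $m=0$, $\kappa=r=0$ and $\sigma'=0$. Then $t^2e^{\mathrm i\vartheta_l/t}\psi_l$ is constant, so $\psi=0$. Only $(w,s)$ remains, and

$$\Omega=2(\Psi_2sw-\Psi_1w^2).$$

If $s=0$, take zero weights. If $s>0$, take $\Psi_1=\Psi_2s/(2w)$ with $\Psi_2>0$ small. Then $\Omega>0$. Also $\nu_0\ge0$, because $d$ has a positive minimum on $[s/(4w),1]$. This proves (b).

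▷ *Second step: flatness.* Let $0<\epsilon_k<1$, and suppose that

$$\operatorname{dist}(n\theta_j,\mathbb Z)\le\epsilon_k\quad\text{for some integer }1\le n\le k\text{ and some }j\in\{1,2\}.\tag{6.2}$$

On $I=[\frac1n-\frac{\epsilon_k}{2k^2},\frac1n]$ we have $t\ge\frac1{2k}$ and $|\frac1t-n|\le\epsilon_k$. Hence $d\le5\pi^2\epsilon_k^2$ on $I$.

For $w\le w_k:=\epsilon_k^{3/2}$, take $s=w/k$, $\sigma'=0$, $\kappa=0$ and

$$m=\frac{w^2}{|I|}\mathbf 1_I,\qquad\psi_l(t)=t^{-2}e^{-\mathrm i\vartheta_l/t}\int_0^te^{\mathrm i\vartheta_l/\tau}m_\tau\,d\tau.$$

Then $r=0$ and the trajectory is feasible. With constants $C_k$ depending only on $k$, we have $|u|\le C_k(m+w^2)$. Therefore

$$\|u\|_\infty\le C_k\epsilon_k^2,\qquad\|y\|_\infty\le C_kw,\qquad J\le5\pi^2\epsilon_k^2w^2+C_kw^4/\epsilon_k\le C_k\epsilon_k^2w^2.$$

We can thus fix each $\epsilon_k$, independently of $\theta_1,\theta_2$, so that (6.2) implies (4.1).

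▷ *Third step: choice of $\theta_1,\theta_2$.* Let $n_1=1$ and $n_2=2$. Choose $n_{i+2}$ as a proper multiple of $n_{i+1}$, so large that

$$2n_i/n_{i+2}\le\min\big(1/i,\ \min_{k<n_{i+1}}\epsilon_k\big).$$

Let $\theta_j$ be the sum of the $1/n_i$ over the indices $i\ge3$ with the parity of $j$. When $i\ge1$ has the parity of $j$, the number $n_i\theta_j$ exceeds an integer by a positive amount at most $2n_i/n_{i+2}$. These amounts tend to zero, so $\theta_j$ is irrational. For $n_i\le k<n_{i+1}$, (6.2) holds with $n=n_i$. The core is therefore $\omega$-flat, and Lemma 4.3 concludes the proof. $\square$
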